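# Robust Estimation of Nearly √N Random Elementary Chirps under a Constant Fraction of Arbitrary Outliers

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the elementary chirp model with many components when some of the $N$ observations have been replaced by arbitrary values at unknown positions. With $p$ components and worst-case frequency rates, no estimator tolerates an outlier fraction of larger order than $1/p$. We prove that this barrier disappears for typical frequency rates, even for polynomial-time estimators. Suppose that the rates are independent and uniform, and that $p\kappa\le\sqrt N/\log^4N$, where $\kappa$ bounds the dynamic range of the amplitudes. Our algorithm then tolerates a small fixed fraction of outliers, independent of $p$ and $N$. The outliers may be chosen with full knowledge of the signal and the noise. The algorithm needs a lower bound on the amplitudes and an upper bound on the noise level. When the weakest amplitude exceeds a constant multiple of the error bound, it finds the number of components and estimates all of them, with optimal dependence on the outlier fraction for independent errors under a fourth-moment condition. For i.i.d. errors and $o(N^{1/3})$ outliers, it attains the Gaussian Cramér–Rao variance. The results also hold for linear chirps and polynomial phase signals of fixed higher degree. Least absolute deviation, Huber and convex demixing estimators are shown to fail at outlier fractions that vanish as $p$ grows.

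*Keywords:* Elementary chirp, frequency rate, adversarial outliers, growing number of components, data-driven weights, Weyl sums, polynomial-time estimation.

## 1. Introduction

Consider the multiple component elementary chirp (MCEC) model, observed with outliers:

$$y(t)=\sum_{k=1}^pA_k^0e^{i\beta_k^0t^2}+\epsilon(t)+\xi(t);\qquad t=1,\dots,N. \tag{1}$$

The $A_k^0$ are complex amplitudes, the $\beta_k^0$ are frequency rates, and $\epsilon$ is the ordinary error. The outlier sequence $\xi$ has at most $\rho N$ non-zero entries. Their positions and values are arbitrary, and may depend on the parameters and on $\epsilon$. The aim is to estimate $p$, the amplitudes and the frequency rates.

For $\xi=0$ and fixed $p$, least squares estimators were studied in [12] and a finite step algorithm in [13]. To resist outliers, Mittal, Kundu and Mitra introduced weighted least squares estimators [14], and then a weighted finite step algorithm [15]. The theorems of [15] concern a fixed number of components, identically distributed errors and a weight function fixed in advance. Its data analysis, however, fits 41 components to 256 observations and learns the weights from the data. This raises a question. Can weights be learned, at polynomial cost, so that robustness does not deteriorate as the number of components grows?

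There is a basic obstruction. For a prime $q$,

$$\frac1q\sum_{l=0}^{q-1}e^{2\pi ilt^2/q}=\mathbf 1\{q\text{ divides }t\}. \tag{2}$$

Thus a sum of $q$ chirps can itself be an outlier sequence of density $1/q$. This is the chirp form of the Dirac comb of Donoho and Stark [6]. For worst-case rates, it limits every estimator to $\rho=O(1/p)$. Drawing the true rates at random does not by itself remove the difficulty, since the outliers can still consist of such combs.

Related work on sinusoids mostly avoids the obstruction by making the outliers random. Fernandez-Granda et al. [7] allow nearly linearly many components and outliers, but the outliers have random positions and phases. Pope, Bracher and Studer [16] allow arbitrary positions in a finite dictionary, but their convex recovery guarantee for unknown positions assumes random outlier phases. Chen and De [4] allow arbitrary values at random positions, and point out the $1/p$ barrier for adversarial positions. They pass it for low-degree Boolean polynomials, and for continuous-time trigonometric polynomials with coefficients on a known lattice. We know of no earlier polynomial-time guarantee for a growing number of chirps with a constant fraction of arbitrary outliers.

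This paper gives such a guarantee. Let the rates be independent and uniform, let $a\le|A_k^0|\le\kappa a$, and suppose that $p\kappa\le\sqrt N/\log^4N$. Let the errors be independent and centred, with variances at most $\sigma^2$ and empirical fourth moment at most $\sigma^4$. The bounds $a$ and $\sigma$ are known, with $a/N\le\sigma\le aN$. There is an absolute constant $\rho_0>0$ such that, with probability tending to one and for all outlier sequences with $\rho\le\rho_0$, our estimator has exactly $p$ components and

$$\max_k\Big\{|\hat A_k-A_k^0|+N^2|A_k^0|\,|\hat\beta_k-\beta_k^0|\Big\}\le C\sigma\Big(\sqrt{\tfrac{\log N}{N}}+\rho^{3/4}\Big),$$

provided the right side is at most a small constant times $a$. The algorithm is not given $p$, $\rho$ or an initial value. We have not optimized $\rho_0$, and the value that the proof yields is very small.

The method keeps the error of the current fit small in the fourth-power norm. Such an error cannot concentrate on a small set of times, so the outliers hide little of it. The main step is a fitting procedure that turns an $L^2$ bound on the perturbation of the data into an $L^4$ bound on the error of the fit, with a constant independent of $p$. It does so by deleting fitted components whose rates have too many additive relations.

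Several ingredients are borrowed. The link between additive relations and $L^4$ norms is classical [17], and spectral certificates for such norms appear in [1]. Moment comparisons are used for robust regression on a known feature set in [4, 10]. Our deletion rule combines the local ratio method [2] with spectral filtering [5]. The outer iteration follows residual thresholding [3] with an approximate projection [9], and the refitting is a parallel form of RELAX [11].

Section 2 describes the model and the fitting procedure. Section 3 chooses the weights and states the main results. Section 4 gives negative results for other estimators and a lower bound, and Section 5 concludes. The proofs are in the appendices.

## 2. MCEC Model

More general phases need no extra work. Fix a finite set $\mathcal J$ of positive integers with $2\in\mathcal J$, and put

$$e_\beta(t)=\exp\Big(i\sum_{j\in\mathcal J}\beta^{(j)}t^j\Big),\qquad f=\sum_{k=1}^pA_k^0e_{\beta_k^0},\qquad y=f+\epsilon+\xi .$$

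Model (1) is the case $\mathcal J=\{2\}$, and the linear chirp model is $\mathcal J=\{1,2\}$. We call $\beta$ a rate in every case. Rates that give the same sequence on the integers are identified. They form a compact group $\mathbb G$, and "uniform" refers to its Haar probability measure. Let $|\beta|_N$ be the minimum of $\sum_jN^j|\beta^{(j)}|$ over the representatives of $\beta$.

We write $L=\log N$, $s=s(t)=t/N$, and

$$\langle u,v\rangle=\frac1N\sum_{t=1}^Nu(t)\overline{v(t)},\qquad \|u\|_q^q=\frac1N\sum_{t=1}^N|u(t)|^q,\qquad \|u\|_*=\sup_\beta|\langle u,e_\beta\rangle|\le\|u\|_1 .$$

Coefficient vectors carry the usual Euclidean norm. All constants depend only on $\mathcal J$, and $N$ is assumed to exceed such a constant. The small constants $\theta,\theta_0$ and the large constant $K$ are fixed in Appendix A.

The correlation between two chirps is controlled by

$$M(x)=\max_{n\le N}\Big|\frac1N\sum_{t=1}^ne_x(t)\Big|,\qquad Z=\{x:M(x)>\theta_0\},\qquad M^+(x)=\sup_{z,z'\in Z}M(x+z-z').$$

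The set $Z$ contains the main lobe and the large side lobes at rational multiples of $2\pi$. For a finite set $\Lambda$ of rates, $\Phi(\Lambda)$ denotes the linear map

$$v\longmapsto\sum_{\{\gamma,\gamma'\}\subset\Lambda,\ \gamma\ne\gamma'}v_{\gamma\gamma'}\,e_{\gamma+\gamma'},$$

and $\|\Phi(\Lambda)\|$ is its operator norm with respect to $\|\cdot\|_2$.

**Assumption 1.** *The amplitudes satisfy $a\le|A_k^0|\le\kappa a$, where $a>0$ is known, and $p\kappa\le\sqrt N/L^4$.*

**Assumption 2.** *The rates satisfy the following conditions.*

*(R1) $\sum_{j\ne k}M^+(\beta_j^0-\beta_k^0)\le 2/(\kappa L)$ for every $k$.*

*(R2) $\sum_k\min\{M(x-\beta_k^0),\theta_0\}\le2\theta_0$ for every $x\in\mathbb G$.*

*(R3) $\|\Phi(\{\beta_1^0,\dots,\beta_p^0\})\|\le3$.*

Conditions (R1) and (R2) limit the interference between components. Condition (R3) says that the pairwise sums of the rates also give a well-behaved family of chirps.

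**Theorem 1.** *If $\kappa\ge1$, $p\kappa\le\sqrt N/L^4$ and the rates are independent and uniform, then Assumption 2 holds with probability $1-o(1)$, uniformly in $p$ and $\kappa$.*

*Proof.* See Appendix A.

This is the only place where the upper bounds use randomness of the rates.

### 2.1. Fitting Algorithm

The following procedure turns any vector $z\in\mathbb C^N$ into a sum of chirps $\mathcal D(z)$. Let $\mathcal C_\gamma=\{Ae_\beta:A\in\mathbb C,\ |\beta-\gamma|_N\le1\}$.

**Algorithm 1.**

**Step 1 (selection).** Take a regular grid of polynomial size that comes within $|\cdot|_N$-distance $\theta$ of every rate, and compute $b_x=\langle z,e_x\rangle$ on it. Examine the grid points with $|b_x|\ge a/2$ in decreasing order of $|b_x|$. Starting from $\Lambda=\emptyset$, add $x$ to $\Lambda$ if

$$\sum_{\gamma\in\Lambda}|b_\gamma|\,M(x-\gamma)\le\theta|b_x|. \tag{3}$$

**Step 2 (deletion).** Give each $\gamma\in\Lambda$ the budget $\omega_\gamma=|b_\gamma|^2$. Let $\mathbf M(\Lambda)$ be the matrix with zero diagonal and off-diagonal entries $M(\gamma-\gamma')$. Repeat the following until neither case applies.

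- If $\|\mathbf M(\Lambda)\|>\theta_0$, find a real unit vector $v$ with $v^\top\mathbf M(\Lambda)v\ge0.9\|\mathbf M(\Lambda)\|$, and put $\pi_\gamma=v_\gamma^2$.
- Otherwise, if $\|\Phi(\Lambda)\|>2K$, find a unit vector $v$ with $\|\Phi(\Lambda)v\|_2\ge0.9\|\Phi(\Lambda)\|$, and put $\pi_\gamma=\frac12\sum_{\gamma'\ne\gamma}|v_{\gamma\gamma'}|^2$.

In either case, replace $\omega$ by $\omega-\tau\pi$, using the largest $\tau$ that keeps all budgets non-negative. Delete the points whose budget has become zero.

**Step 3 (refitting).** Start with $g_\gamma=0$ for each remaining $\gamma$, and put $\delta=aN^{-2}$. Perform $\lceil3\log_2N\rceil$ sweeps. A sweep replaces all the $g_\gamma$ simultaneously, each by an element $g\in\mathcal C_\gamma$ that minimizes $\|z-\sum_{\gamma'\ne\gamma}g_{\gamma'}-g\|_2^2$ to within $\delta^2$. Return $\mathcal D(z)=\sum_\gamma g_\gamma$ and the parameters of its components.

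**Theorem 2.** *Let Assumptions 1 and 2 hold. There is a constant $C_0\ge1$ such that the following statements hold for every $z\in\mathbb C^N$.*

*(a) $\|\mathcal D(z)-f\|_4\le C_0\big(\|z-f\|_2+a/N\big)$.*

*(b) If $\|z-f\|_*\le\theta a$, then $\mathcal D(z)$ has exactly $p$ components and, after relabelling,*

$$\max_k\Big\{|\hat A_k-A_k^0|+|A_k^0|\,|\hat\beta_k-\beta_k^0|_N\Big\}\le C\big(\|z-f\|_*+\delta\big).$$

*(c) If $\|z\|_2\le aN^2$, the algorithm uses $N^{O(1)}$ arithmetic operations and evaluations of elementary functions.*

*Proof.* See Appendix B.

Part (a) places no restriction on $z-f$. The perturbation may erase true components, imitate their side lobes, or insert combs such as (2). Even so, the error of the fit is controlled in a stronger norm than the perturbation.

## 3. Choice of Weight Function

**Assumption 3.** *A number $\sigma\in[a/N,\,aN]$ with $\|\epsilon\|_4\le\sigma$ is known.*

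Our weights take the values zero and one, and they need not vary smoothly with time.

**Algorithm 2.** Put $g_0=0$, $I=\lceil2\log_2N\rceil$ and $R_i=2^{-i}aN+6C_0\sigma$. For $i=0,\dots,I$:

1. Give weight $w_i(t)=0$ to the largest residuals $|y(t)-g_i(t)|$ and weight one to the others. Use the fewest zeros for which $\|w_i(y-g_i)\|_4\le R_i$.
2. Put $z_i=g_i+w_i(y-g_i)$ and $g_{i+1}=\mathcal D(z_i)$.

Return $\hat f=g_{I+1}$ and the parameters of its components.

**Theorem 3.** *There are constants $\rho_0,c,C>0$ with the following property. Let Assumptions 1, 2 and 3 hold, and let $\xi$ be any sequence with at most $\rho N$ non-zero entries, where $\rho\le\rho_0$.*

*(a) Algorithm 2 uses $N^{O(1)}$ operations, and $\|\hat f-f\|_4\le C\sigma$.*

*(b) If also $\|\epsilon\|_*+\sigma\rho^{3/4}\le ca$, then $\hat f$ has exactly $p$ components and, after relabelling,*

$$\max_k\Big\{|\hat A_k-A_k^0|+|A_k^0|\,|\hat\beta_k-\beta_k^0|_N\Big\}\le C\big(\|\epsilon\|_*+\sigma\rho^{3/4}+aN^{-2}\big).$$

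*Proof.* See Appendix C.

Theorem 3 is deterministic. On the single event of Theorem 1, it holds simultaneously for all admissible amplitudes, errors and outliers. Neither $\rho_0$ nor the error bound depends on $p$. We now specialize it to random errors.

**Theorem 4.** *(a) If the $\epsilon(t)$ are independent, with mean zero and $E|\epsilon(t)|^2\le\sigma^2$, then $\|\epsilon\|_*\le C\sigma\sqrt{L/N}$ with probability $1-O(1/L)$.*

*(b) Let the parameters be non-random and satisfy Assumptions 1 and 2, with $a$, $\sigma$ and $A_1^0$ fixed. Let the $\epsilon(t)$ be i.i.d. from a fixed law with $E|\epsilon(t)|^4<\sigma^4$, having independent centred real and imaginary parts of variance $\sigma_0^2/2>0$. If there are $o(N^{1/3})$ outliers, then*

$$\sqrt N\Big(\operatorname{Re}(\hat A_1-A_1^0),\ \operatorname{Im}(\hat A_1-A_1^0),\ \big(N^j(\hat\beta_1-\beta_1^0)^{(j)}\big)_{j\in\mathcal J}\Big)\xrightarrow{d}\mathcal N\Big(0,\frac{\sigma_0^2}{2}\Gamma^{-1}\Big).$$

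*Here $\Gamma$ is the Gram matrix of $1$, $i$ and $iA_1^0s^j$, $j\in\mathcal J$, for the inner product $\operatorname{Re}\int_0^1u\bar v\,ds$. For model (1), in particular,*

$$N^{5/2}(\hat\beta_1-\beta_1^0)\xrightarrow{d}\mathcal N\Big(0,\frac{45\sigma_0^2}{8|A_1^0|^2}\Big).$$

*Proof.* See Appendix C.

The limiting covariance is the Cramér–Rao bound for a single component in Gaussian noise without outliers. The other components therefore cost nothing to first order, although their number may grow almost as fast as $\sqrt N$. For random rates independent of the errors, the result applies after conditioning on the rates.

## 4. Comparison with Other Estimators

Let $\|g\|_{\mathcal A}$ be the infimum of $\sum_l|c_l|$ over all representations $g=\sum_lc_le_{\gamma_l}$. Minimizing $\|g\|_{\mathcal A}+\lambda\|y-g\|_1$ is the chirp version of the convex demixing method of [7].

**Theorem 5.** *(a) Let $2\le p\le N$. Suppose that $\hat g$ minimizes $\sum_tw(t)\psi(|y(t)-g(t)|)$, to within a fixed additive constant, over sums of at most $p$ chirps with unrestricted amplitudes. Here the weights are fixed and positive, $\psi\ge0$, and $\psi(x)\to\infty$ as $x\to\infty$. For every signal and error sequence, $2N/p$ outliers can make $\|\hat g-f\|_2$ arbitrarily large.*

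*(b) Let Assumptions 1 and 2 hold with $\kappa=1$ and $p\ge24^2$, and let $\epsilon=0$. There is an outlier sequence with $\rho\le24/\sqrt p$ for which $f$ does not minimize $\|g\|_{\mathcal A}+\lambda\|y-g\|_1$ for any $\lambda>0$.*

*(c) Let $p=1$ and $A_1^0=a$, let the rate be uniform, and suppose that $\rho N\to\infty$ and $\sigma\rho^{3/4}\le a$. For every estimator, there are outliers, and errors satisfying the hypothesis of Theorem 4(a) given the rate, with the following property. With probability at least $1/2-o(1)$, there are at most $\rho N$ outliers, $\|\epsilon\|_4\le\sigma$, and $a|\hat\beta_1-\beta_1^0|_N\ge\sigma\rho^{3/4}/6$.*

*Proof.* See Appendix D.

Part (a) covers joint weighted least squares, least absolute deviation and Huber estimators. Parts (a) and (b) apply to typical rates, so Theorem 3 is not a consequence of Assumption 2 alone. Part (c) shows that the term $\sigma\rho^{3/4}$ cannot be improved for independent errors that need not be identically distributed.

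## 5. Conclusion

For typical frequency rates and $p\kappa\le\sqrt N/\log^4N$, a fixed fraction of arbitrary outliers can be tolerated in polynomial time. The weights that achieve this are learned in $O(\log N)$ rounds. The results are asymptotic, and we make no claim about small samples.

Two questions remain open. One is the largest fraction $\rho_0$ attainable in polynomial time when $p$ grows. The other is whether $p$ can exceed $\sqrt N$. Our method cannot: the coefficients $c_k=\overline{e_{\beta_k^0}(1)}$ give $\|\sum_kc_ke_{\beta_k^0}\|_4^4\ge p^4/N$, so by (7) below, condition (R3) forces $p=O(\sqrt N)$.

## Appendix A. Preliminary Results and Random Rates

Put $G(x)=\langle e_x,e_0\rangle$. We use three standard facts.

**(F1)** (Weyl's inequality, in the form of [8, Proposition 4.3].) If $0<\eta\le1/2$ and $M(x)\ge\eta$, then $|x-x_0|_N\le\eta^{-C}$ for some $x_0$ whose coefficients lie in $(2\pi/q)\mathbb Z$, where $q\le\eta^{-C}$. The cited result is applied to the maximizing partial sum, whose length is at least $\eta N$.

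**(F2)** The functions $x\mapsto e_x(t)$, $1\le t\le N$, are orthonormal on $\mathbb G$. Hence $\int|G|^2=1/N$, and the Rademacher–Menshov inequality gives $\int M^2\le CL^2/N$. The equation $t_1^2+t_2^2=t_3^2+t_4^2$ has $O(N^2L)$ solutions in $\{1,\dots,N\}$, so $\int|G|^4\le CL/N^2$.

**(F3)** (See [18, Theorem 5.1].) For independent positive semidefinite random matrices $Y_j$ of dimension at most $N^3$,

$$E\Big\|\sum_jY_j\Big\|\le2\Big\|\sum_jEY_j\Big\|+CL\,E\max_j\|Y_j\|.$$

In powers $s^n$, the exponent $n$ always ranges over finite sums of elements of $\mathcal J$, including zero. A difference of two elements of $\mathcal C_\gamma$ is called *local at* $\gamma$.

**Lemma 1.** *(i) For all $x,x',u$ and $n$,*

$$M(x+x')\le(1+|x'|_N)M(x),\qquad|\langle s^ne_x,e_{x'}\rangle|\le2M(x-x'),\qquad|\langle u,s^ne_x\rangle|\le\|u\|_*.$$

*(ii) There is $c_1>0$ such that $|G(x)|>1-c_1$ implies $|x|_N\le1/2$.*

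*(iii) If $d=Ae_\beta-A'e_{\beta'}$ with $|\beta-\gamma|_N,|\beta'-\gamma|_N\le1$, then*

$$\|d\|_2\asymp|A-A'|+|A||\beta-\beta'|_N,\qquad d=\sum_nd_ns^ne_\gamma,\quad|d_n|\le C2^{-n}\|d\|_2. \tag{4}$$

*Consequently, if $d$ and $d'$ are local at $\gamma$ and $\gamma'$, then*

$$|\langle d,d'\rangle|\le C_1M(\gamma-\gamma')\|d\|_2\|d'\|_2,\qquad|\langle u,d\rangle|\le C\|u\|_*\|d\|_2. \tag{5}$$

*(iv) If $d_\gamma$ is local at $\gamma$ for each $\gamma\in\Lambda$, then*

$$\Big\|\sum_\gamma d_\gamma\Big\|_4^2\le C(1+\|\Phi(\Lambda)\|)\sum_\gamma\|d_\gamma\|_2^2. \tag{6}$$

*Proof.* (i) The first two bounds follow from summation by parts, since $e_{x'}$ and $s^n$ have total variation at most $|x'|_N$ and $1$. The function $\langle u,e_\beta\rangle$ is a trigonometric polynomial of degree at most $N^j$ in $\beta^{(j)}$. Bernstein's inequality gives $\|s^ju\|_*\le\|u\|_*$ for $j\in\mathcal J$, and we iterate this bound.

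(ii) Suppose that $|G(x)|\ge1/2$. By (F1), $e_x=e_{x_0}e^{iP(s)}$, where $e_{x_0}$ is one of finitely many periodic sequences, and $P$ is a real polynomial with bounded coefficients and $P(0)=0$. Splitting the sum into residue classes gives

$$G(x)=(\text{mean of }e_{x_0}\text{ over a period})\int_0^1e^{iP(s)}ds+O(1/N).$$

The first factor has modulus below one unless $x_0=0$ in $\mathbb G$. The second has modulus below one unless $P=0$. Compactness gives the claim.

(iii) Write $d=(Ae^{iP(s)}-A'e^{iP'(s)})e_\gamma$, and let $Q=P-P'$. The absolute values of the coefficients of $Q$ sum to $|\beta-\beta'|_N\le2$, so $Q$ oscillates by at most $2$ on $[0,1]$. Taking variances over $t$,

$$\|d\|_2^2\ge|A|^2\operatorname{Var}(e^{iQ})\ge c|A|^2\operatorname{Var}(Q)\ge c'|A|^2|\beta-\beta'|_N^2 .$$

Also, $\|d\|_2$ and $|A-A'|$ differ by at most $|A||\beta-\beta'|_N$. This proves the first part of (4). Cauchy's estimate on the circle $|s|=2$ proves the second. Then (5) follows from (i).

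(iv) Expand the square of $\sum c_\gamma e_\gamma$ and separate the diagonal terms. This gives

$$\Big\|\sum_\gamma c_\gamma e_\gamma\Big\|_4^2=\Big\|\Big(\sum_\gamma c_\gamma e_\gamma\Big)^2\Big\|_2\le(1+2\|\Phi(\Lambda)\|)\sum_\gamma|c_\gamma|^2. \tag{7}$$

Apply (7) to the coefficients of each power $s^n$ in (4), and sum over $n$ by the triangle inequality. ∎

We now fix the constants:

$$\theta=\min\{c_1/6,\ 1/16\},\qquad\theta_0=\min\{\theta/2048,\ 1/(4C_1)\}.$$

To define $K$, suppose that (R3) holds and that $|\gamma_k-\beta_k^0|_N\le1/2$ for the indices $k$ in some set. Then $e_{\gamma_j+\gamma_k}$ equals $e_{\beta_j^0+\beta_k^0}$ times a power series in $s$, whose $n$th coefficient is at most $C2^{-n}$ by Cauchy's estimate. Applying (R3) to each power gives

$$\|\Phi(\{\gamma_k\})\|\le K \tag{8}$$

for a constant $K$. By Lemma 1(i), the set $Z$ contains the unit ball of $|\cdot|_N$.

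***Proof of Theorem 1.*** We use an elementary bound. If independent variables take values in $[0,m]$ and their sum $S$ has mean at most $m$, then $Ee^{S/m}\le e^2$.

*Condition (R1).* By (F1), $Z$ is covered by boundedly many unit balls. Lemma 1(i) and (F2) then give $\int(M^+)^2\le CL^2/N$. Put $m=pL^2/\sqrt N\le1/(\kappa L^2)$. By Markov's inequality, all the $M^+(\beta_j^0-\beta_k^0)$ with $j\ne k$ are at most $m$, except with probability $O(L^{-2})$.

Given $\beta_k^0$, the variables $\min\{M^+(\beta_j^0-\beta_k^0),m\}$ are independent, with total mean at most $CpL/\sqrt N\le m$. Their sum exceeds $2Lm$ with probability $O(N^{-2})$. A union bound over $k$ proves (R1).

*Condition (R2).* Put $V=\prod_{j\in\mathcal J}N^j\ge N^2$, and take a $1$-net of $\mathbb G$ with $O(V)$ points. For each net point $x$, (F1) gives $P(M(x-\beta_k^0)>L^{-2})\le L^C/V$. The probability that this happens for two indices at the same net point is $O(p^2L^{2C}/V)=o(1)$.

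The elementary bound, with $m=L^{-2}$, shows that $\sum_k\min\{M(x-\beta_k^0),L^{-2}\}\le C/L$ at all net points, with probability $1-o(1)$. Moving to the nearest net point changes $M$ by a factor of at most two. The sum in (R2) is therefore at most $\theta_0+2C/L\le2\theta_0$.

*Condition (R3).* First take two independent families $(\alpha_j)$ and $(\alpha_k')$, each of at most $p$ independent uniform rates. Let $\Psi$ have the columns $u_{jk}=e_{\alpha_j+\alpha_k'}$. For any fixed family of at most $N$ linear maps $B_l$, with values in spaces of dimension at most $N$, we claim that

$$E\max_l\|B_l\Psi\|^2\le CL\frac{p^2}N\max_l\|B_l\|^2+CL^2E\max_{l,j,k}\|B_lu_{jk}\|^2. \tag{9}$$

The operator $u_{jk}u_{jk}^*$ has conditional mean $\mathrm{Id}/N$ given either family. Condition on $(\alpha_k')$ and apply (F3) to the block-diagonal matrices

$$Y_j=\bigoplus_l\sum_kB_lu_{jk}u_{jk}^*B_l^*.$$

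The resulting term $\max_j\|Y_j\|$ is the norm of $\sum_k\bigoplus_{l,j}B_lu_{jk}u_{jk}^*B_l^*$. Condition on $(\alpha_j)$ and apply (F3) again. This proves (9).

Taking the identity map in (9) gives $E\|\Psi\|^2\le CL^2$. Let $\Psi'$ be an independent operator of the same kind. Apply (9) to $\Psi$ with the single map $\Psi'^*$, and then to $\Psi'$ with the maps $u_{jk}^*$. We obtain

$$E\|\Psi'^*\Psi\|^2\le CL^3\frac{p^2}N+CL^4E\max|\langle u,u'\rangle|^2,$$

where the maximum runs over the columns $u$ of $\Psi$ and $u'$ of $\Psi'$. Each inner product is the value of $G$ at a uniform point. By (F2), the last expectation is at most $(p^4\int|G|^4)^{1/2}\le Cp^2\sqrt L/N$. Hence

$$E\|\Psi'^*\Psi\|^2\le CL^{9/2}p^2/N\le CL^{-7/2}. \tag{10}$$

Now split $\Psi^*\Psi-\mathrm{Id}$ according to its indices $(j,k)$ and $(j',k')$. The part with $j=j'$ consists of identical blocks, each the off-diagonal part of a Gram matrix of at most $p$ random chirps. Its expected norm is at most $p/\sqrt N$, by the Hilbert–Schmidt bound. The same holds for the part with $k=k'$.

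For the remaining part, assign every index of each family to one of two sides by a fair coin. Keep the entries for which $j,k$ are on the first side and $j',k'$ are on the second. Each entry is kept with probability $1/16$, and the kept submatrix has the form in (10). Jensen's inequality gives $E\|\Psi^*\Psi-\mathrm{Id}\|=o(1)$.

Finally, split the true rates into two families by fair coins, and let $\Psi$ be the associated operator. Each pair is separated with probability $1/2$. Therefore

$$\|\Phi(\{\beta_k^0\})\|\le2E_{\rm coins}\|\Psi\|\le2+2E_{\rm coins}\|\Psi^*\Psi-\mathrm{Id}\|.$$

Markov's inequality proves (R3). ∎

## Appendix B. Fitting Algorithm

***Proof of Theorem 2.*** Scale so that $a=1$. Drop the superscript $0$, and put $r=z-f$. By (R1), the sets $\beta_k+Z$ are disjoint. Moreover, chirps whose rates lie in distinct sets $\beta_k+Z$ have a Gram matrix of norm at most two.

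*Analysis of Step 1.* Call an index $k$ *clear* if $|\langle r,e_x\rangle|\le\theta|A_k|$ for all $x\in\beta_k+Z$. Choose a violating point for every other index. The Gram bound gives

$$\sum_{k\text{ not clear}}|A_k|^2\le2\theta^{-2}\|r\|_2^2. \tag{11}$$

If $k$ is clear and $x\in\beta_k+Z$, then (R1) yields

$$|b_x-A_kG(\beta_k-x)|\le\theta|A_k|+2/L\le2\theta|A_k|.$$

The grid point nearest to $\beta_k$ thus has $|b_x|\ge(1-3\theta)|A_k|\ge1/2$. Let $\gamma_k$ be the first grid point of $\beta_k+Z$ to be examined. Then $|G(\beta_k-\gamma_k)|\ge1-5\theta$. With Lemma 1(ii), we get

$$|\gamma_k-\beta_k|_N\le\tfrac12,\qquad\tfrac12|A_k|\le|b_{\gamma_k}|\le2|A_k|. \tag{12}$$

Call a clear index $k$ *found* if $\gamma_k$ is added to $\Lambda$, and *blocked* otherwise. Let $F$ consist of the selected points other than the $\gamma_k$ with $k$ found. Put $W=\sum_{\gamma\in F}|b_\gamma|^2$.

Suppose that $k$ is blocked. The left side of (3) at $x=\gamma_k$ exceeds $\theta|A_k|/2$. The found indices contribute at most $4/L\le\theta|A_k|/4$ to it. Every earlier point $\gamma\in F$ lies outside $\beta_k+Z$ and satisfies $|A_k|\le2|b_\gamma|$. Also $M(\gamma-\gamma_k)\le2M(\gamma-\beta_k)$. Hence

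$$\frac\theta4|A_k|^2\le4\sum_{\gamma\in F\text{ examined before }\gamma_k}|b_\gamma|^2\min\{M(\gamma-\beta_k),\theta_0\}. \tag{13}$$

Summing over $k$ and using (R2),

$$\sum_{k\text{ blocked}}|A_k|^2\le32(\theta_0/\theta)W\le W/64. \tag{14}$$

Next, fix $\gamma\in F$. Let $\mathcal K$ be any set of clear indices, none of which is blocked before $\gamma$ is examined. We claim that

$$\sum_{k\in\mathcal K}|A_k|M(\gamma-\beta_k)\le(4\theta+4\theta_0)|b_\gamma|\le|b_\gamma|/2. \tag{15}$$

The indices with $\gamma_k$ examined before $\gamma$ contribute at most $4\theta|b_\gamma|$, by (3) and (12). For the other indices, $\gamma\notin\beta_k+Z$ and $|A_k|\le2|b_\gamma|$. These contribute at most $4\theta_0|b_\gamma|$, by (R2).

Put $r'=z-\sum_{k\text{ found}}A_ke_{\beta_k}$ and $h=\sum_{\gamma\in F}b_\gamma e_\gamma$. By (15), $\operatorname{Re}\langle r',h\rangle\ge W/2$. By (3), $\|h\|_2^2\le(1+2\theta)W\le2W$. The Cauchy–Schwarz inequality, followed by (11) and (14), gives

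$$W\le8\|r'\|_2^2\le16\|r\|_2^2+32\sum_{k\text{ not found}}|A_k|^2\le C\|r\|_2^2+W/2.$$

We conclude that

$$W+\sum_{k\text{ not found}}|A_k|^2\le C\|r\|_2^2. \tag{16}$$

We also need a bound on the number $m$ of selected points. By (3), each row of their Gram matrix has absolute sum at most $\theta$ over the earlier points. The squared Hilbert–Schmidt norm of this matrix is thus at most $2m$. Its trace is $m$ and its rank is at most $N$. Hence $m^2\le2mN$, that is, $m\le2N$.

*Analysis of Step 2.* At every stage, the set $\Lambda\setminus F$ satisfies $\|\mathbf M\|\le2/L\le\theta_0/2$ by (R1), and $\|\Phi\|\le K$ by (8). The numbers $\pi_\gamma$ sum to one. We show that the points of $F$ receive at least $1/25$ of this sum.

In the first case, let $\lambda=\|\mathbf M(\Lambda)\|$, and let $v_F$ be the restriction of $v$ to $F$. Then

$$0.9\lambda\le v^\top\mathbf M(\Lambda)v\le\lambda/2+2\lambda\|v_F\|,$$

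so $\|v_F\|^2\ge1/25$. In the second case, let $\lambda=\|\Phi(\Lambda)\|$, and let $v_F$ be the restriction of $v$ to the pairs that meet $F$. Then $0.9\lambda\le\lambda/2+\lambda\|v_F\|$. The points of $F$ receive at least $\|v_F\|^2/2\ge2/25$.

The budgets in $F$ start with total $W$ and remain non-negative. The total amount removed from all budgets is therefore at most $25W$. A deleted point $\gamma_k$ has lost its whole budget, which was at least $|A_k|^2/4$. Call $k$ *lost* unless it is found and $\gamma_k$ survives. By (16),

$$\sum_{k\text{ lost}}|A_k|^2\le C\|r\|_2^2. \tag{17}$$

*Analysis of Step 3.* Put $f_\gamma=A_ke_{\beta_k}$ if $\gamma=\gamma_k$ survives, and $f_\gamma=0$ for the surviving points of $F$. In both cases $f_\gamma\in\mathcal C_\gamma$. Let $r''=z-\sum_\gamma f_\gamma$. By (17), $\|r''\|_2\le C\|r\|_2$.

Let $d_\gamma$ and $d_\gamma^+$ be the values of $g_\gamma-f_\gamma$ before and after a sweep. Comparing the new fit with the candidate $f_\gamma$ gives

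$$\|d_\gamma^+\|_2^2\le2\Big|\Big\langle r''-\sum_{\gamma'\ne\gamma}d_{\gamma'},\,d_\gamma^+\Big\rangle\Big|+\delta^2.$$

Let $u_\gamma=d_\gamma^+/\|d_\gamma^+\|_2$, with $u_\gamma=0$ if $d_\gamma^+=0$. By (5),

$$\|d_\gamma^+\|_2\le2|\langle r'',u_\gamma\rangle|+2C_1\sum_{\gamma'\ne\gamma}M(\gamma-\gamma')\|d_{\gamma'}\|_2+\delta. \tag{18}$$

After Step 2 we have $C_1\|\mathbf M(\Lambda)\|\le1/4$. By (5) again, the Gram matrix of the $u_\gamma$ has norm at most $5/4$. The quantity $\mathcal E=(\sum_\gamma\|d_\gamma\|_2^2)^{1/2}$ therefore satisfies

$$\mathcal E^+\le3\|r''\|_2+\mathcal E/2+\delta\sqrt{2N}.$$

Initially $\mathcal E\le p\kappa\le\sqrt N$, so at the end $\mathcal E\le C(\|r\|_2+1/N)$. Now

$$\mathcal D(z)-f=\sum_\gamma d_\gamma-\sum_{k\text{ lost}}A_ke_{\beta_k}.$$

Bound the first sum by (6), using $\|\Phi(\Lambda)\|\le2K$. Bound the second by (7), (R3) and (17). This proves (a).

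*Proof of (b).* Every index is now clear. Suppose that $F$ is non-empty, and let $\gamma$ be its first point. By (13), no index is blocked before $\gamma$ is examined. So (15) applies to all indices, and it gives $|\langle r,e_\gamma\rangle|\ge|b_\gamma|/2\ge1/4$. This contradicts $\|r\|_*\le\theta$.

Thus $F=\emptyset$, every index is found, and Step 2 deletes nothing. In particular $r''=r$. By (5), (18) and (R1), the quantity $D=\max_\gamma\|d_\gamma\|_2$ satisfies

$$D^+\le C\|r\|_*+D/2+\delta.$$

Hence $D\le C(\|r\|_*+\delta)$ both before and after the last sweep. The parameter bound follows from (4).

Each fitted component is non-zero. In the last sweep, the vector fitted at $\gamma_k$ has correlation at least $1-\theta-O(1/L)\ge1/2$ with $e_{\beta_k}$. The zero fit is therefore not within $\delta^2$ of the minimum.

*Proof of (c).* The grid in Step 1 has polynomial size. Step 2 has at most $2N$ rounds. Each needs positive semidefiniteness tests and an approximate leading eigenvector, for matrices of polynomial size.

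In Step 3, fitting a vector $u$ amounts to maximizing $|\langle u,e_\beta\rangle|^2$ over a unit ball of fixed dimension. This function is $2\|u\|_2^2$-Lipschitz for $|\cdot|_N$. The recursion for $\mathcal E$ shows that $\|u\|_2=N^{O(1)}$. A grid of polynomial size thus reaches accuracy $\delta^2$. ∎

## Appendix C. Robustness and Asymptotic Normality

We again take $a=1$.

***Proof of Theorem 3.*** Choose $\rho_0$ so that $4C_0(2\rho_0)^{1/4}\le1$. We prove by induction that

$$\|f+\epsilon-g_i\|_4\le R_i. \tag{19}$$

This holds for $i=0$, because $\|f\|_4\le p\kappa\le N$.

Assume (19), and let $S$ be the support of $\xi$. Giving weight zero exactly on $S$ would meet the requirement of Algorithm 2. The zero set $U$ of $w_i$ therefore has $|U|\le|S|$. The vector

$$\zeta_i=z_i-f-\epsilon=w_i(y-g_i)-(f+\epsilon-g_i)$$

vanishes outside $S\cup U$, and $\|\zeta_i\|_4\le2R_i$. By Hölder's inequality,

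$$\|\zeta_i\|_2\le2(2\rho)^{1/4}R_i,\qquad\|\zeta_i\|_*\le\|\zeta_i\|_1\le2(2\rho)^{3/4}R_i. \tag{20}$$

Theorem 2(a) and $1/N\le\sigma$ now give

$$\|f+\epsilon-g_{i+1}\|_4\le\sigma+C_0\big(2\sigma+2(2\rho)^{1/4}R_i\big)\le3C_0\sigma+R_i/2=R_{i+1}.$$

This proves (19). Since $R_I\le C\sigma$, we obtain $\|\hat f-f\|_4\le C\sigma$. Each $z_i$ has norm $O(N)$, so Theorem 2(c) gives the operation count.

Finally, (20) shows that $\|z_I-f\|_*\le\|\epsilon\|_*+C\sigma\rho^{3/4}$. Part (b) follows from Theorem 2(b). ∎

***Proof of Theorem 4.*** (a) By Lemma 1(i), the function $\beta\mapsto\langle\epsilon,e_\beta\rangle$ is $\|\epsilon\|_*$-Lipschitz for $|\cdot|_N$. So $\|\epsilon\|_*$ is at most twice its maximum over a $1/2$-net of polynomial size. Symmetrization and Hoeffding's maximal inequality give $E\|\epsilon\|_*\le C\sigma\sqrt{L/N}$. The Efron–Stein inequality gives $\operatorname{Var}\|\epsilon\|_*\le\sigma^2/N$. Chebyshev's inequality completes the proof.

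(b) By the law of large numbers, Assumption 3 holds with probability tending to one. Put $r=z_I-f=\epsilon+\zeta_I$ and $\nu=\|r\|_*+\delta$. By (a) and (20), with probability tending to one,

$$\|\zeta_I\|_*=o(N^{-1/2}),\qquad\nu=O(\sqrt{L/N}).$$

Write $A=A_1^0$ and $\beta=\beta_1^0$. In the last sweep, the first component is fitted to $Ae_\beta+u$, where $u=r-\sum_{k\ne1}d_{\gamma_k}$. The proof of Theorem 2(b) gives $\|d_{\gamma_k}\|_2\le C\nu$. By Lemma 1 and (R1), uniformly in $n$,

$$|\langle u-r,s^ne_\beta\rangle|\le C\nu/L,\qquad|\langle u,s^ne_\beta\rangle|\le C\nu. \tag{21}$$

Write the error of a candidate fit, and its linear part, as

$$d=\big((A+\alpha)e^{iQ(s)}-A\big)e_\beta,\qquad\ell=\big(\alpha+iAQ(s)\big)e_\beta,\qquad Q(s)=\sum_{j\in\mathcal J}q_js^j.$$

Let $P$ be the orthogonal projection, for $\operatorname{Re}\langle\cdot,\cdot\rangle$, onto the real vector space of all such $\ell$. If $\alpha$ and the $q_j$ are $O(\nu)$, then $d-\ell$ is $e_\beta$ times a power series whose coefficients have absolute sum $O(\nu^2)$. By (21),

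$$\|u-d\|_2^2=\|u\|_2^2-\|Pu\|_2^2+\|\ell-Pu\|_2^2+O(\nu^3).$$

This applies to the computed fit, by Theorem 2(b). It also applies to the candidate with $\ell=Pu$, which belongs to $\mathcal C_{\gamma_1}$ by (12) and (21). Comparing the two, the linear part $\hat\ell$ of the computed error satisfies $\|\hat\ell-Pu\|_2\le C\nu^{3/2}+\delta$. Using (21) once more,

$$\|\hat\ell-P\epsilon\|_2\le C\big(\nu^{3/2}+\delta+\nu/L+\|\zeta_I\|_*\big)=o(N^{-1/2}).$$

The coordinates of $P\epsilon$ are the real least squares coefficients of $\epsilon$ on $e_\beta$, $ie_\beta$ and $iAs^je_\beta$, $j\in\mathcal J$. These regressors are bounded, and their Gram matrix tends to the positive definite matrix $\Gamma$. The Lindeberg–Feller theorem gives the stated limit.

For $\mathcal J=\{2\}$, we have $\int_0^1(s^2-1/3)^2ds=4/45$. The limiting variance for the rate is thus $(\sigma_0^2/2)\cdot45/(4|A|^2)$. ∎

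## Appendix D. Negative Results

***Proof of Theorem 5.*** Let $\chi_q$ be the sequence in (2).

(a) Choose a prime $q$ with $p/2<q\le p$, and put $\xi=T\chi_q$. The candidate $g=T\chi_q$ is a sum of $q$ chirps, and its criterion value does not depend on $T$. The residuals $y-\hat g$ therefore remain bounded as $T\to\infty$. Hence $\|\hat g-f\|_2\to\infty$.

(b) Take $a=1$. By (R1), $p/2\le\|f\|_2^2\le2p$. By (R2) and the disjointness of the sets $\beta_k^0+Z$, we have $\|f\|_*\le2$. It follows that

$$\|f\|_{\mathcal A}\ge\|f\|_2^2/\|f\|_*\ge p/4,\qquad\|f\|_1\le\sqrt{2p}.$$

Choose a prime $q\in[\sqrt p/24,\sqrt p/12]$, and put $\xi=\chi_q$. Then $\|\xi\|_{\mathcal A}\le1$ and $\|\xi\|_1\ge1/(2q)\ge6/\sqrt p$.

If $\lambda\le\sqrt p/6$, then $\lambda\|f\|_1<\|f\|_{\mathcal A}$, so $g=0$ has a smaller criterion value than $f$. If $\lambda>\sqrt p/6$, then $\lambda\|\xi\|_1>\|\xi\|_{\mathcal A}$, so $g=f+\xi$ has a smaller value than $f$.

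(c) Put $\Delta=\sigma\rho^{3/4}/3$, and fix $x$ with $a|x|_N=\Delta$. Let $\beta$ be uniform. In a first model the rate is $\beta$, and there are no errors or outliers.

In a second model the rate is $\beta+x$, which is also uniform. Put $h=a(e_{\beta+x}-e_\beta)$, so that $|h(t)|\le\Delta$. With independent Bernoulli variables $B_t$ of mean $\rho/2$, define

$$\epsilon(t)=-h(t)(1-2B_t/\rho),\qquad\xi(t)=-2h(t)B_t/\rho.$$

Given the rate, these errors are independent and centred, with variance at most $2\Delta^2/\rho\le\sigma^2$. With probability tending to one, $\sum_tB_t\le\rho N$. On this event $\|\epsilon\|_4\le\Delta(1+2\rho^{-3/4})\le\sigma$.

Both models produce the data $y=ae_\beta$. In one of them, any given estimator must therefore satisfy $a|\hat\beta_1-\beta_1^0|_N\ge\Delta/2$ with probability at least $1/2$. ∎

## References

[1] B. Barak, F. G. S. L. Brandão, A. W. Harrow, J. Kelner, D. Steurer, and Y. Zhou. "Hypercontractivity, sum-of-squares proofs, and their applications," *ACM Symposium on Theory of Computing*, 2012.

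[2] R. Bar-Yehuda and S. Even. "A linear-time approximation algorithm for the weighted vertex cover problem," *Journal of Algorithms*, vol. 2, 198–203, 1981.

[3] K. Bhatia, P. Jain, and P. Kar. "Robust regression via hard thresholding," *Advances in Neural Information Processing Systems*, 2015.

[4] X. Chen and A. De. "Reconstruction under outliers for Fourier-sparse functions," *ACM–SIAM Symposium on Discrete Algorithms*, 2020. arXiv:1907.04274.

[5] I. Diakonikolas, G. Kamath, D. Kane, J. Li, A. Moitra, and A. Stewart. "Robust estimators in high dimensions without the computational intractability," *SIAM Journal on Computing*, vol. 48, 742–864, 2019.

[6] D. L. Donoho and P. B. Stark. "Uncertainty principles and signal recovery," *SIAM Journal on Applied Mathematics*, vol. 49, 906–931, 1989.

[7] C. Fernandez-Granda, G. Tang, X. Wang, and L. Zheng. "Demixing sines and spikes: Robust spectral super-resolution in the presence of outliers," *Information and Inference*, vol. 7, 105–168, 2018. arXiv:1609.02247.

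[8] B. Green and T. Tao. "The quantitative behaviour of polynomial orbits on nilmanifolds," *Annals of Mathematics*, vol. 175, 465–540, 2012.

[9] C. Hegde, P. Indyk, and L. Schmidt. "Approximation algorithms for model-based compressive sensing," *IEEE Transactions on Information Theory*, vol. 61, 5129–5147, 2015.

[10] A. Klivans, P. K. Kothari, and R. Meka. "Efficient algorithms for outlier-robust regression," *Conference on Learning Theory*, 2018.

[11] J. Li and P. Stoica. "Efficient mixed-spectrum estimation with applications to target feature extraction," *IEEE Transactions on Signal Processing*, vol. 44, 281–295, 1996.

[12] A. Mittal, R. Grover, D. Kundu, and A. Mitra. "Estimation of the elementary chirp model parameters," *IEEE Transactions on Aerospace and Electronic Systems*, vol. 59, 5218–5234, 2023.

[13] A. Mittal, R. Grover, D. Kundu, and A. Mitra. "On efficient parameter estimation of elementary chirp model," *IEEE Transactions on Signal Processing*, vol. 71, 2352–2365, 2023.

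[14] A. Mittal, D. Kundu, and A. Mitra. "On weighted least squares estimation of elementary chirp model," *IEEE Transactions on Aerospace and Electronic Systems*, 2025.

[15] A. Mittal, D. Kundu, and A. Mitra. "On efficient robust estimation of elementary chirp model parameters," preprint.

[16] G. Pope, A. Bracher, and C. Studer. "Probabilistic recovery guarantees for sparsely corrupted signals," *IEEE Transactions on Information Theory*, vol. 59, 3104–3116, 2013. arXiv:1203.6001.

[17] W. Rudin. "Trigonometric series with gaps," *Journal of Mathematics and Mechanics*, vol. 9, 203–227, 1960.

[18] J. A. Tropp. "The expected norm of a sum of independent random matrices: An elementary approach," *High Dimensional Probability VII*, 173–202, 2016.
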